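\documentclass[reprint,aps,pre]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Sp}{\Sigma^{\rm peak}}
\newcommand{\Su}{\Sigma^{\rm unif}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Communication complexity and the thermodynamic cost of steady-state logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the entropy produced by a steady-state logic device depends on the function it computes. The devices are finite Markov networks of any size. Their inputs couple additively to energies and barriers, switch suddenly, and are held until the network relaxes. A one-bit output must be wrong with probability at most $\epsilon\le1/4$ on every input. Let $\Delta$ bound the work, in thermal units, that the power supply delivers along any self-avoiding path of states. If $\Delta\ge\ln[(1-\epsilon)/\epsilon]$, every function can be computed at the cost of transmitting one bit. At any fixed $\epsilon$ and $\Delta$ below this threshold, the cost is governed by complexity. For a fixed number of inputs, the least cost under the worst input distribution equals the postselected communication complexity of the function, up to constant factors and an additive constant. For $n$ uniformly distributed binary inputs, we find the exact leading order of the least cost for almost every function. It is proportional to $n\ln n$, with a coefficient that vanishes continuously at the threshold.
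\end{abstract}
\maketitle

\textit{Introduction}---
Does a harder computation have to produce more heat? Landauer's principle does not say so, since it charges only for the information that is discarded~\cite{Landauer}. With slow enough control, any function can be evaluated with negligible entropy production~\cite{Bennett}. A link between dissipation and computational difficulty can therefore only come from physical constraints, and finding such links is a central aim of the thermodynamics of computation~\cite{WolpertPNAS}.

Freitas, Harunari, and Esposito recently singled out one such set of constraints, shared by electronic gates and biochemical sensors: the output is a steady state, and the input changes abruptly and rarely~\cite{FHE}. They showed that a device of this kind produces, per use, at least as much entropy as the mutual information between its input and output. Gates and sensors, however, usually combine several inputs into one decision. The decision carries at most $\ln2$ nats, whether it is a copy of one input bit or an intricate function of thousands. The bound leaves open whether the function matters.

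In this Letter we answer that question for Markov networks in which the inputs couple additively. We minimize the entropy production over all such networks, with any number of hidden states and any rates. The answer depends on how strongly the network is driven. Above a sharp threshold, the function is irrelevant. Below it, and for a fixed number of inputs, the least worst-case cost has the order of a standard quantity of theoretical computer science, the postselected communication complexity. For many binary inputs we obtain exact asymptotic laws, for almost all functions under uniform inputs and for parity under the worst input distribution. These costs exceed the entropy of the whole input by an unbounded factor.

\textit{Communication complexity}---
Consider $k$ senders holding symbols $x_i$ from finite alphabets $\mathcal X_i$, and a function $f(x)\in\{0,1\}$ of $x=(x_1,\dots,x_k)$. A \emph{postselected protocol} is a probability distribution over pairs $(R,z)$, where $z\in\{0,1\}$ is a guess and $R=R_1\times\dots\times R_k$ is a box, with $R_i\subseteq\mathcal X_i$. Sender $i$ accepts the draw if $x_i\in R_i$, and the guess counts only if everybody accepts. Let
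\begin{equation}
A_z(x)=\Pr[\,x\in R\text{ and the guess is }z\,].
\end{equation}
The protocol has cost $c$ and confidence $\gamma$ if, for every $x$,
\begin{equation}
A_{f(x)}(x)\ge e^{-c},\qquad A_{f(x)}(x)\ge e^{\gamma}A_{1-f(x)}(x).
\label{eq:protocol}
\end{equation}
We write $P_\gamma(f)$ for the infimum of the cost at confidence $\gamma$. Up to constants, $P_1$ is the public-coin PostBPP communication complexity~\cite{Klauck,GL,GPW}.

Three standard facts will be used. First, protocols can be repeated. Draw $r$ pairs independently, intersect the boxes if the guesses agree, and take the empty box otherwise. This replaces $A_z$ by $A_z^r$, so
\begin{equation}
P_{r\gamma}(f)\le rP_\gamma(f),\qquad r=1,2,\dots
\label{eq:repeat}
\end{equation}
Second, a public-coin conversation of $c$ bits that announces $f$ with error at most $1/4$ gives $P_1\le c\ln2+1$, by guessing its transcript uniformly. Third, averaging Eq.~\eqref{eq:protocol} over an input distribution $\mu$ gives $P_1\ge\ln[1/{\rm disc}(f)]-1$, where ${\rm disc}(f)=\min_\mu\max_R|\sum_{x\in R}\mu_x(-1)^{f(x)}|$ is the discrepancy.

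\textit{Thermodynamic cost}---
We set $k_b=T=1$. A \emph{device} is a Markov jump process on a finite set of states $y$, with a readout $g(y)\in\{0,1\}$. Two states may be joined by several mechanisms. A mechanism $e$ leading out of $y$, with reverse $\bar e$, has the rate
\begin{equation}
w_e(x)=\exp[E_y(x)-B_e(x)+F_e/2].
\end{equation}
Here $E_y$ is a free energy, $B_e=B_{\bar e}$ is a barrier, and $F_e=-F_{\bar e}$ is the work delivered by a power supply. Barriers may be infinite, provided that the process is irreducible for each $x$. Each sender acts through its own coupling:
\begin{equation}
E_y(x)=\sum_iE_{y,i}(x_i),\qquad B_e(x)=\sum_iB_{e,i}(x_i).
\label{eq:additive}
\end{equation}
This is how external fields act on spins and how chemical potentials act on binding sites. It ensures that the inputs are combined by the device itself. The one-input terms in Eq.~\eqref{eq:additive} are arbitrary.

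The \emph{supply} of a device is the largest value of $\sum_eF_e$ along a path that visits no state twice. It is zero for an undriven device, and it is $|F_e|$ if a single mechanism is driven. We call a device \emph{admissible} if its supply is at most $\Delta$ and, for every $x$, its stationary distribution $\pi_{y|x}$ gives $g(y)\ne f(x)$ probability at most $\epsilon\in(0,1/2)$.

The device is operated as in Ref.~\cite{FHE}. Successive inputs are drawn independently from a distribution $\mu$, switched instantaneously, and held until relaxation is complete. The non-adiabatic entropy production per use is then~\cite{FHE,Tasnim}
\begin{equation}
\Sigma(\mu)=\sum_{x,x'}\mu_x\mu_{x'}D(\pi_{y|x}\|\pi_{y|x'})=I+L,
\label{eq:cost}
\end{equation}
where $D$ is the relative entropy, and $I$ and $L$ are the mutual and lautum~\cite{Palomar} informations between $x$ and $y$. The total entropy production adds a non-negative adiabatic term~\cite{Esposito}. That term vanishes in every device we construct, so the theorems below hold for the total as well. We study
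\begin{equation}
\Sp(f)=\inf\max_\mu\Sigma(\mu),\quad \Su(f)=\inf\Sigma(\mu_{\rm unif}),
\end{equation}
with infima over admissible devices. The maximum includes distributions that correlate the senders.

The required log-odds of a correct output, and the amount by which the supply falls short of it, are
\begin{equation}
\Lambda=\ln\frac{1-\epsilon}{\epsilon},\qquad \gamma=\Lambda-\Delta .
\end{equation}
Let $X,X'$ be independent with law $\mu$, and let $Y$ be drawn from $\pi_{y|X}$. The mean work of switching is
\begin{equation}
W(\mu)=\av{E_Y(X')-E_Y(X)}.
\end{equation}
All that we need about the dynamics is contained in the next lemma, proved in App.~\ref{ap:steady}. Equation~\eqref{eq:form} is a known consequence of the matrix-tree theorem~\cite{Maes,Liang}.

\begin{lemma}\label{lem:steady}
(a) If the supply is at most $\Delta$, then
\begin{equation}
\pi_{y|x}=\frac{e^{-E_y(x)+u_y(x)}}{Z(x)},\qquad 0\le u_y(x)\le\Delta,
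\label{eq:form}
\end{equation}
and $|\Sigma(\mu)-W(\mu)|\le\Delta$ for every $\mu$.

(b) Take additive energies and a readout that assumes both values, and let $Z_z(x)=\sum_{g(y)=z}e^{-E_y(x)}$. Suppose that
\begin{equation}
Z_{f(x)}(x)\ge e^\gamma Z_{1-f(x)}(x)\quad\text{for all }x.
\label{eq:design}
\end{equation}
Then some admissible device has these energies and this readout, with $u_y(x)=\Delta\one[g(y)=f(x)]$. It obeys detailed balance at each fixed input.
\end{lemma}

\textit{Cost and complexity}---
Our first main result applies to every function.

\begin{theorem}\label{th:main}
Let $f$ be a nonconstant function of $k$ inputs, and let $\epsilon\le1/4$. If $\gamma\le0$, then
\begin{equation}
\Sp(f)=\tfrac12(1-2\epsilon)\Lambda .
\label{eq:cheap}
\end{equation}
If $\gamma>0$, put $m=\min(\gamma,1)$ and $\bar\gamma=\max(\gamma,1)$. Then
\begin{equation}
\frac{m^2}{364k^2}\le\frac{\Sp(f)}{P_{\bar\gamma}(f)+\Lambda}\le2k .
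\label{eq:main}
\end{equation}
\end{theorem}

The constants do not depend on the function or on the alphabets. By Eq.~\eqref{eq:repeat}, at fixed $k$, $\epsilon$, and $\Delta<\Lambda$,
\begin{equation}
\Sp(f)=\Theta\big(1+P_1(f)\big).
\end{equation}
Equation~\eqref{eq:cheap} is the cost of a binary symmetric channel with error $\epsilon$. Thus a supply of $\Lambda$ makes computing as cheap as transmitting, while any fixed shortfall restores the full order of the complexity.

The proof, in App.~\ref{ap:main}, rests on the fact that normalizing a Boltzmann weight is a form of postselection. The weight is a product of one factor per sender, and each factor can be read as an acceptance probability. This reading is useful only if the factors are not too large and the partition function is not too small. The switching cost controls both.

Theorem~\ref{th:main} turns results on communication into thermodynamic statements. Take two senders holding $n$-bit words $a$ and $b$, and fix $\epsilon\le1/4$ and $\Delta<\Lambda$. Testing $a=b$ costs $\Theta(1)$, by hashing~\cite{KN}. Testing $a>b$ costs $\Theta(\ln n)$, because $O(\ln n)$ bits of conversation suffice~\cite{Nisan} and the discrepancy is $O(n^{-1/2})$~\cite{BW}. The inner product modulo two costs $\Theta(n)$, because its discrepancy is at most $2^{-n/2}$~\cite{KN}. All three tasks have a one-bit output.

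The theorem cannot be obtained by applying $\Sigma\ge I$ to the full microscopic state. Consider a priority encoder, which finds the last position $j$ with $a_j=b_j=1$ (or $j=0$ if there is none) and outputs $j$ modulo two. An undriven device with $n+1$ states computes it: take $E_0=0$ and $E_j=-Kj+K(n+1)(2-a_j-b_j)$, with $K=\Lambda+\ln n$. This device has $I\le\ln(n+1)$ for every $\mu$. Yet the function has discrepancy $\exp[-\Omega(n^{1/3})]$~\cite{BVW}, so every admissible device has peak cost $\Omega(n^{1/3})$. In the device above, the lautum term of Eq.~\eqref{eq:cost} carries almost all of that cost.

\textit{Typical functions}---
We now let each sender hold one bit, so that $k=n$ grows, and we draw the inputs uniformly. Our second main result gives the exact leading order.

\begin{theorem}\label{th:typical}
Fix $\epsilon\in(0,1/2)$ and $0\le\Delta<\Lambda$. As $n\to\infty$, all but a fraction $\exp(-2^n/n)$ of the functions $f:\{0,1\}^n\to\{0,1\}$ satisfy
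\begin{equation}
\Su(f)=\Big[\frac{1-\epsilon}{4}\big(1-e^{-2\gamma}\big)+o(1)\Big]\,n\ln n .
\label{eq:typical}
\end{equation}
The right-hand side is an upper bound for every $f$.
\end{theorem}

This is a thermodynamic counterpart of Shannon's theorem that almost all functions need large circuits~\cite{Shannon}. Counting alone does not prove it, since a device may have arbitrarily many states. In App.~\ref{ap:typical} we show that the states which reveal little about the input can be replaced by a random sample that is too small to encode $f$. The device must therefore spend a definite fraction of its time in states that almost identify the input. The geometry of the hypercube forces these states to cost about $\frac12n\ln n$ per use.

Since $I\le n\ln2$, the efficiency $I/\Sigma$ of Ref.~\cite{FHE} is $O(1/\ln n)$ for every admissible device computing a typical function, even if the whole state is counted as output. For $\Delta\ge\Lambda$ the cost is at most $\frac12(1-2\epsilon)\Lambda$. The limit of $\Su/(n\ln n)$ is thus an order parameter for a continuous transition. It is zero for $\Delta\ge\Lambda$, grows as $(1-\epsilon)(\Lambda-\Delta)/2$ just below the threshold, and reaches $(1-2\epsilon)/[4(1-\epsilon)]$ without driving.

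\textit{Parity}---
For the peak cost, an explicit function is asymptotically the most expensive one (App.~\ref{ap:parity}).

\begin{theorem}\label{th:parity}
Fix $\epsilon\in(0,1/2)$ and $0\le\Delta<\Lambda$. As $n\to\infty$, the parity of $n$ binary inputs has
\begin{equation}
\Sp=\Big[\frac{1-\epsilon}{2}\big(1-e^{-\gamma}\big)+o(1)\Big]\,n\ln n .
\label{eq:parity}
\end{equation}
The right-hand side is an upper bound for every function of $n$ binary inputs.
\end{theorem}

Circuits of independently failing gates of bounded fan-in are known to need of order $n\ln n$ gates to compute parity~\cite{GacsGal}. Equation~\eqref{eq:parity} gives the same order for entropy production, with its constant, and assumes no decomposition into gates.

\textit{Discussion}---
The closest earlier results are those of Refs.~\cite{FHE,Tasnim}, from which we take the mode of operation and Eq.~\eqref{eq:cost}. They bound the cost of a given channel, whereas we minimize it over all channels of the form~\eqref{eq:additive} that compute a given function. Entropy production has also been evaluated for circuits~\cite{WK}, recently with tight bounds for particular circuit families~\cite{Condon}. Those costs depend on the wiring, and two circuits for the same function can differ greatly. Time-symmetric control imposes a cost of order $\ln(1/\epsilon)$ on nonreciprocal logical transitions~\cite{Riechers}, which is the analogue of Eq.~\eqref{eq:cheap}. For Markov networks used as computers, Ref.~\cite{Chen} bounds the error caused by lag behind the input, and Ref.~\cite{Floyd} studies which classifiers can be expressed. To our knowledge, the least cost over all networks had not been identified with a complexity measure, nor found asymptotically for typical functions.

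The cheap phase uses two ingredients: a power supply, and barriers that the inputs open and close. These are the ingredients of transistor logic, and the device attaining Eq.~\eqref{eq:cheap} is an idealized pair of pull-up and pull-down networks. Both are necessary. Without a supply, $\Delta=0$. If instead the barriers do not depend on the input, then $\pi_{y|x}e^{E_y(x)}$ solves a linear system that does not involve $x$~\cite{Owen}. Equation~\eqref{eq:form} then holds with $u=0$ after a fixed shift of each energy. Our lower bounds use only Eq.~\eqref{eq:form}, so they apply with $\Delta=0$ however strong the driving is.

The scope of the results should be kept in mind. The supply is defined along paths, so a network with many driven steps in series can exceed the threshold even if each step is weakly driven. The constructions may use exponentially many states or mechanisms, and we do not bound their relaxation times. Restricting size or speed can only raise the cost, and it is open by how much. Finally, the constants in Theorem~\ref{th:main} depend on $k$, and we do not have a matching characterization for each individual function of many binary inputs.

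\appendix
\onecolumngrid
\begin{center}\textbf{End Matter}\end{center}
\twocolumngrid

\section{Steady states at bounded supply}
\label{ap:steady}

We prove Lemma~\ref{lem:steady}. By the matrix-tree theorem~\cite{Schnakenberg}, $\pi_{y|x}$ is proportional to a sum over spanning trees of the product of their rates, oriented toward $y$. Moving the root of a tree from $y$ to $y'$ reverses only the self-avoiding path from $y$ to $y'$. It multiplies the product by $\exp(E_y-E_{y'}+\sum_eF_e)$, with the sum along that path. Hence
\begin{equation}
\pi_{y'|x}e^{E_{y'}(x)}\le e^\Delta\,\pi_{y|x}e^{E_y(x)}
\end{equation}
for all $y,y'$, which gives Eq.~\eqref{eq:form}. In $\Sigma=\av{\ln\pi_{Y|X}-\ln\pi_{Y|X'}}$ the terms $\ln Z$ cancel, because $X$ and $X'$ have the same law. Thus $\Sigma-W=\av{u_Y(X)-u_Y(X')}$, and (a) follows.

For (b), choose a hub among the states of each readout value. Join every other state to its hub by a mechanism with $B=F=0$. For each input $x^*$, add a mechanism from hub $1-f(x^*)$ to hub $f(x^*)$ with $F=\Delta$. Its barrier term $B_{e,i}(x_i)$ is zero if $x_i=x_i^*$ and infinite otherwise. A self-avoiding path passes between the hubs at most once, so the supply is $\Delta$. At each input the open mechanisms form a tree, so detailed balance holds, with the stated $u$. The odds of a correct output are at least $e^{\Delta+\gamma}=e^\Lambda$, as required.

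\section{From devices to protocols and back}
\label{ap:main}

We prove Theorem~\ref{th:main}.

\emph{Sufficient supply.} If $f(x)\ne f(x')$, data processing through the readout gives $D(\pi_{y|x}\|\pi_{y|x'})\ge(1-2\epsilon)\Lambda$. Taking $\mu$ uniform on $\{x,x'\}$ shows that every admissible device obeys
\begin{equation}
\hat\Sigma\equiv\max_\mu\Sigma(\mu)\ge\tfrac12(1-2\epsilon)\Lambda .
\label{eq:floor}
\end{equation}
For $\gamma\le0$, use Lemma~\ref{lem:steady}(b) with supply $\Lambda$ and two states of zero energy. This device has $\Sigma(\mu)=2p(1-p)(1-2\epsilon)\Lambda$, where $p=\Pr[f(X)=1]$. Equation~\eqref{eq:cheap} follows, in fact for all $\epsilon<1/2$.

From now on $\gamma>0$ and $\epsilon\le1/4$, so that $\Delta<\Lambda$ and $1<\Lambda\le4\hat\Sigma$.

\emph{Upper bound.} Take a protocol of cost $c$ and confidence $\bar\gamma$, and repeat it twice. The result has cost $2c$ and confidence at least $\gamma+1$. Let the states be its pairs $y=(R,z)$ of probability $q_y>0$, with readout $z$ and energy
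\begin{equation}
E_y(x)=-\ln q_y+K\sum_i\one[x_i\notin R_i],
\end{equation}
where $K=2c+\gamma+1$. Then $A_z\le Z_z\le A_z+e^{-K}$. Both $A_{1-f}$ and $e^{-K}$ are at most $e^{-\gamma-1}A_f$, so Eq.~\eqref{eq:design} holds. Since $W\le kK$, Lemma~\ref{lem:steady} gives $\hat\Sigma\le kK+\Delta\le2k(c+\Lambda)$.

\emph{Lower bound.} We use truncated rejection sampling, an idea from information complexity~\cite{BW,KLLRX}. There it is applied to transcripts of conversations. Here the input-dependent partition function must be controlled as well.

Take an admissible device and let $S=\max_{x,x'}D(\pi_{y|x}\|\pi_{y|x'})$. Two-point input distributions show that $S\le4\hat\Sigma$. Therefore
\begin{equation}
s\equiv S+\Delta+1\le12\hat\Sigma .
\end{equation}
Let $G_{y|x}\propto e^{-E_y(x)}$ be the Boltzmann distribution. By Eq.~\eqref{eq:form}, $|\ln(\pi_{y|x}/G_{y|x})|\le\Delta$. Fix a reference input $x^0$, and let $x^{(i)}$ be $x^0$ with its $i$th entry replaced by $x_i$. Define
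\begin{equation}
q_y=G_{y|x^0},\qquad \ell_i(y)=\ln\big(G_{y|x^{(i)}}/q_y\big).
\end{equation}
The function $\ell_i$ depends on $x$ only through $x_i$. Additivity of the energies gives
\begin{equation}
q_y\,e^{\sum_i\ell_i(y)}=\mathcal N(x)\,G_{y|x},
\label{eq:product}
\end{equation}
with $\mathcal N(x)$ independent of $y$.

Fix $x$, take averages over $\pi_{y|x}$, and put $\lambda_{x'}(y)=\ln(\pi_{y|x}/G_{y|x'})$. Its mean is a relative entropy and lies in $[0,S+\Delta]$. Its negative part has mean at most $1/e$, because $\ln t\le t/e$. Since $\ell_i=\lambda_{x^0}-\lambda_{x^{(i)}}$,
\begin{equation}
\av{\max(\ell_i,0)}\le S+\Delta+2/e\le s .
\label{eq:tail}
\end{equation}
Equation~\eqref{eq:product} says that $\ln\mathcal N=(k-1)\lambda_{x^0}+\lambda_x-\sum_i\lambda_{x^{(i)}}$ for every $y$. Averaging,
\begin{equation}
\ln\mathcal N(x)\ge-ks .
\label{eq:norm}
\end{equation}

Let $t=8ks/m$. The protocol draws $y$ from $q$ and guesses $g(y)$. It includes each symbol $x_i$ in $R_i$ independently, with probability $\min(1,e^{\ell_i(y)-t})$.

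For our fixed $x$, let $\mathcal E$ be the set of states with the wrong readout. Let $\mathcal C$ be the set of states with the right readout and with $\ell_i\le t$ for all $i$. By Eq.~\eqref{eq:tail} and Markov's inequality,
\begin{equation}
\pi(\mathcal C|x)\ge1-\epsilon-m/8\ge(1-\epsilon)e^{-m/2}\ge1/e .
\end{equation}
Equation~\eqref{eq:product} gives
\begin{align}
A_{f(x)}(x)&\ge e^{-kt}\mathcal N(x)\,G(\mathcal C|x),\\
A_{1-f(x)}(x)&\le e^{-kt}\mathcal N(x)\,G(\mathcal E|x).
\end{align}
Since $G\propto\pi e^{-u}$, the ratio $A_f/A_{1-f}$ is at least $e^{-\Delta}\pi(\mathcal C|x)/\epsilon\ge e^{\gamma-m/2}\ge e^{\gamma/2}$. By Eq.~\eqref{eq:norm}, the cost is at most $kt+ks+\Delta+1\le10k^2s/m$.

Repeating the protocol $\lceil2/m\rceil\le3/m$ times raises its confidence to at least $\gamma/m=\bar\gamma$. Hence $P_{\bar\gamma}\le360k^2\hat\Sigma/m^2$. Adding $\Lambda\le4\hat\Sigma$ completes the proof.

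\section{Calculations for typical functions}
\label{ap:typical}

We prove Theorem~\ref{th:typical}. Here $X$ is uniform on $\{0,1\}^n$ and $n$ is large. All error terms depend only on $n$, $\epsilon$, and $\Delta$. We use the identities $1+e^\Lambda=1/\epsilon$ and $\epsilon e^\Delta=(1-\epsilon)e^{-\gamma}$.

\emph{Upper bound.} A \emph{template} for $x^*$ is a state with readout $f(x^*)$ and Boltzmann weight $c\,e^{-h|x-x^*|}$, where $|\cdot|$ is the Hamming distance and $h=\ln(n\ln n)$. At input $x$, the templates with $x^*\ne x$ have total weight at most $c\delta$, where $\delta=(1+e^{-h})^n-1\to0$.

By symmetry assume $\Pr[f(X)=1]\le1/2$. Use one template for each $x^*\in f^{-1}(1)$, with $c=(e^\gamma-e^{-\gamma})/(1-\delta)$. Add two states of input-independent weight: one with readout $0$ and weight $1$, and one with readout $1$ and weight $e^{-\gamma}-c\delta>0$. Then $Z_0=1$. Moreover $Z_1\le e^{-\gamma}$ if $f(x)=0$, and $e^\gamma\le Z_1\le e^\gamma+c\delta$ if $f(x)=1$. So Lemma~\ref{lem:steady}(b) applies.

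The stationary probability of the templates is $o(1)$ if $f(x)=0$. If $f(x)=1$, it is
\begin{equation}
\frac{c\,e^\Delta}{1+e^\Lambda}+o(1)=(1-\epsilon)(1-e^{-2\gamma})+o(1).
\end{equation}
A fresh input lies at mean distance $n/2$ from any $x^*$, so $W\le\frac12hn\Pr[Y\text{ is a template}]$. With $\Sigma\le W+\Delta$, this gives the upper bound.

The lower bound takes three steps.

\emph{Step 1: typical functions are uncorrelated with small devices.} Let $N_0=\lfloor2^n/n^3\rfloor$, and let $\mathcal F$ be the class of functions
\begin{equation}
\chi(x)=\one\Big[\sum_{j=1}^{N_0}c_j\prod_{i:\,x_i=1}t_{ji}>0\Big]
\end{equation}
with real parameters $c_j,t_{ji}$. By Warren's theorem, $r$ polynomials of degree at most $d$ in $l\le r$ real variables take at most $(8edr/l)^l$ sign patterns, zeros included~\cite{Warren,GJ}. With $r=2^n$, $d=n+1$, and $l=(n+1)N_0$, we get $\ln|\mathcal F|=O(2^n/n)$.

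Put $\sigma(x)=2f(x)-1$, and call $f$ typical if
\begin{equation}
|\av{\sigma(X)\chi(X)}|\le n^{-1/3}\quad\text{for all }\chi\in\mathcal F .
\label{eq:generic}
\end{equation}
For a uniformly random $f$, Hoeffding's inequality shows that each $\chi$ violates this with probability at most $2\exp(-2^{n-1}n^{-2/3})$. By a union bound, all but a fraction $\exp(-2^n/n)$ of the functions are typical.

\emph{Step 2: the state often localizes the input.} Fix a typical $f$ and an admissible device. Let $p_y$ be the marginal law of $Y$, and let $\nu_y(x)=2^{-n}\pi_{y|x}/p_y$ be the posterior law of the input.

Let $J=\lceil\ln n\rceil$. The intervals $(a,n^2a]$ with $a=n^{-2j-3}$, $1\le j\le J$, are disjoint. Choose one that contains $\nu_Y(X)$ with probability at most $1/J$. Then $a\le n^{-5}$ and $\ln(1/a)=O(\ln^2n)$. We claim that
\begin{equation}
Q\equiv\Pr[\nu_Y(X)>a]\ge\frac{1-\epsilon}2(1-e^{-2\gamma})-o(1).
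\label{eq:localize}
\end{equation}

Draw $N=\lceil n2^na\rceil\le N_0$ states $y_j$ independently from $p$, and define
\begin{align}
\hat\pi_z(x)&=\frac1N\sum_{j:\,g(y_j)=z}2^n\nu_{y_j}(x),\\
\pi^{\rm low}_z(x)&=\sum_{y:\,g(y)=z,\ \nu_y(x)\le a}\pi_{y|x}.
\end{align}
Split the terms of $\hat\pi_z(x)$ into three groups, according to the value of $\nu_{y_j}(x)$.

(i) The terms with value at most $a$ add up to a variable of mean $\pi^{\rm low}_z(x)$ and variance at most $2^na/N\le1/n$.

(ii) The terms with value in $(a,n^2a]$, summed over both $z$, have mean at most $1/J$ when $x$ is also averaged.

(iii) A term with value above $n^2a$ occurs with probability at most $N/(2^nn^2a)\le2/n$. This follows from Markov's inequality, since $\sum_yp_y2^n\nu_y(x)=1$.

Apply Chebyshev's inequality to (i) and Markov's inequality to (ii), each at level $J^{-1/2}$. It follows that some sample satisfies
\begin{equation}
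|\hat\pi_z(x)-\pi_z^{\rm low}(x)|\le\xi\equiv2J^{-1/2},\qquad z=0,1,
\label{eq:sample}
\end{equation}
for all but a fraction $2J/n+J^{-1/2}+2/n=o(1)$ of the inputs. Fix that sample. This use of random sampling is in the spirit of Wyner's soft covering~\cite{Wyner}.

The sample defines a small undriven device, with weights and log-odds
\begin{equation}
V_z(x)=\sum_{j:\,g(y_j)=z}\frac{e^{-E_{y_j}(x)}}{p_{y_j}},\qquad v(x)=\ln\frac{V_1(x)}{V_0(x)},
\end{equation}
where $v=\pm\infty$ is allowed. By Eq.~\eqref{eq:form}, $V_z\le NZ(x)\hat\pi_z\le e^\Delta V_z$. The unknown factor $Z(x)$ cancels between the two readouts, so $\hat\pi_f\le e^{\Delta+\sigma v}\hat\pi_{1-f}$ whenever $\sigma v\le\gamma$. If Eq.~\eqref{eq:sample} also holds, then $\hat\pi_{1-f}\le\epsilon+\xi$, and
\begin{equation}
\pi_f^{\rm low}\le\xi+e^{\Delta+\sigma v}(\epsilon+\xi)\le(1-\epsilon)e^{\sigma v-\gamma}+\xi/\epsilon .
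\end{equation}
The correct readout has total probability at least $1-\epsilon$. With $\phi(t)=\max(0,1-e^{t-\gamma})$, we obtain
\begin{equation}
\Pr[\nu_Y(x)>a\,|\,X=x]\ge(1-\epsilon)\phi(\sigma v)-\xi/\epsilon .
\end{equation}
This is trivially true if $\sigma v>\gamma$. Hence $Q\ge(1-\epsilon)\av{\phi(\sigma v)}-o(1)$.

Now write
\begin{equation}
2\phi(\sigma v)=\phi(v)+\phi(-v)-\sigma\psi(v),
\end{equation}
where $\psi(t)=\phi(-t)-\phi(t)$. We have $\phi(v)+\phi(-v)\ge1-e^{-2\gamma}$ for all $v$. Indeed, one term suffices if $|v|\ge\gamma$, and otherwise the sum is $2-2e^{-\gamma}\cosh v$. The function $\psi$ is continuous and nondecreasing from $-1$ to $1$, so $\psi(v)=-1+\int\one[v>t]\,d\psi(t)$. The constant $1$ belongs to $\mathcal F$, and so does $\one[v(x)>t]=\one[V_1-e^tV_0>0]$, by additivity of the energies. Equation~\eqref{eq:generic} gives $|\av{\sigma\psi(v)}|\le3n^{-1/3}$, and Eq.~\eqref{eq:localize} follows.

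\emph{Step 3: localization is expensive.} Let $X^{\oplus i}$ be $X$ with bit $i$ flipped. By additivity,
\begin{equation}
W=\frac12\sum_i\av{E_Y(X^{\oplus i})-E_Y(X)}.
\end{equation}
Insert Eq.~\eqref{eq:form}. The terms $\ln Z$ cancel because $X^{\oplus i}$ is uniform, and so
\begin{equation}
\Sigma\ge\frac12\sum_yp_y\,\mathcal D(\nu_y)-\Big(\frac n2+1\Big)\Delta .
\label{eq:dirichlet}
\end{equation}
Here
\begin{equation}
\mathcal D(\nu)=\sum_{\{x,x'\}}[\nu(x)-\nu(x')]\ln\frac{\nu(x)}{\nu(x')}
\end{equation}
is a sum of non-negative terms over the edges of the hypercube.

Let $M=n/\ln^3n$. Call an ordered pair of neighbors $(x,x')$ steep if $\nu(x)\ge M\nu(x')$. An edge is steep in at most one direction, and it then contributes at least $\nu(x)(1-1/M)\ln M$. Let $U=\{\nu>a\}$ and $U'=\{\nu>a/M\}$, so that $|U'|\le M/a$. A pair that starts in $U$ and is not steep lies within $U'$.

Any $r$ vertices of the hypercube span at most $\frac12r\log_2r$ edges~\cite{Hart}, so one of them has at most $\log_2r$ neighbors among the others. Remove such vertices from $U'$ one at a time, and assign each edge to the endpoint removed first. Each vertex receives at most $d=\log_2(M/a)=O(\ln^2n)$ edges.

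Sum $\nu(x)$ over the pairs $(x,x')$ that start in $U$ and are not steep. Edges assigned to $x$ contribute at most $d$ in total. Edges assigned to $x'$ contribute at most $Md$, since $\nu(x)<M\nu(x')$. The sum over all pairs that start in $U$ is $n\nu(U)$. Therefore
\begin{equation}
\mathcal D(\nu)\ge\Big(1-\frac1M\Big)\big[n\,\nu(U)-(M+1)d\big]\ln M .
\end{equation}
We have $(M+1)d=O(n/\ln n)$ and $\ln M=[1-o(1)]\ln n$. Averaging over $y$ turns $\nu(U)$ into $Q$, so Eq.~\eqref{eq:dirichlet} gives $\Sigma\ge\frac12[Q-o(1)]\,n\ln n$. With Eq.~\eqref{eq:localize}, this completes the proof.

\section{Calculations for parity}
\label{ap:parity}

We prove Theorem~\ref{th:parity}.

\emph{Upper bound.} For any $f$, use the templates of App.~\ref{ap:typical} for all $x^*$, now with $c=(e^\gamma-1)/(1-e^\gamma\delta)$. Add one state of constant weight $1$ for each readout. Then $Z_f\ge1+c=e^\gamma(1+c\delta)\ge e^\gamma Z_{1-f}$, so Lemma~\ref{lem:steady}(b) applies. Uniformly in $x$, the templates have probability $(1-\epsilon)(1-e^{-\gamma})+o(1)$. A switch changes the energy of a template by at most $h|X-X'|$, and $\av{|X-X'|}\le n/2$ for every $\mu$. The bound $\Sigma\le W+\Delta$ gives the claim.

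\emph{Lower bound.} Write the bits as $x_i=\pm1$, and fix an admissible device. We choose an input distribution that cancels its partition function:
\begin{equation}
\mu_x\propto Z(x)\,e^{\theta\cdot x}.
\end{equation}
Here $\theta\in\mathbb R^n$ minimizes $\sum_xZ(x)e^{\theta\cdot x}$. A minimum exists because every $Z(x)$ is positive, and at the minimum $\av{X_i}=0$ for all $i$.

Let $\rho_y(x)\propto e^{\theta\cdot x-E_y(x)}$. This is a product distribution, with means $b_i(y)\in(-1,1)$. The posterior law of the input is $\nu_y\propto\rho_ye^{u_y}$, and
\begin{equation}
W=\av{\ln\rho_Y(X)}-\av{\ln\rho_Y(X')}.
\end{equation}
The first average is at least $\av{\ln\nu_Y(X)}-\Delta\ge-n\ln2-\Delta$. The second involves only the one-bit marginals of $X'$, which are uniform, and equals $-n\ln2+\frac12\sum_i\av{\ln(1-b_i^2)}$. Thus
\begin{equation}
\Sigma(\mu)\ge\frac12\av{\sum_i\ln\frac1{1-b_i(Y)^2}}-2\Delta .
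\label{eq:planted}
\end{equation}

Call $y$ decisive if $|\prod_ib_i(y)|\ge1/n$. In that case $\sum_i(1-b_i^2)\le-\sum_i\ln b_i^2\le2\ln n$. By the inequality of arithmetic and geometric means, the sum in Eq.~\eqref{eq:planted} is then at least $n\ln[n/(2\ln n)]$. For the other states it is non-negative.

If $y$ is not decisive, each parity has probability within $1/(2n)$ of $1/2$ under $\rho_y$. The readout is then wrong with posterior probability at least $[1+e^\Delta(n+1)/(n-1)]^{-1}$. The overall error is at most $\epsilon$, so decisive states have probability at least
\begin{equation}
1-\epsilon(1+e^\Delta)-o(1)=(1-\epsilon)(1-e^{-\gamma})-o(1).
\end{equation}
Inserting this in Eq.~\eqref{eq:planted} proves Eq.~\eqref{eq:parity}.

\end{document}
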